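# The Price of Fixed Designs—A Sharp Lower Bound for Contrast-Based Response-Surface Methods in Simulation Optimization

Claude

*Autonomous unpublished manuscript*

Response-surface methods such as the STRONG algorithm of Chang, Hong, and Wan (2013) move and rescale a few standard experimental designs as the search proceeds. We determine how much a better choice of designs can achieve. The setting is a smooth, strongly convex surface in $p$ variables with independent normal noise of variance $\sigma^2$. A method makes $n$ runs on designs built from a fixed library of $N\ge p$ directions, and it uses these runs only through contrasts among runs with a common center. It may also make $m$ unrestricted runs. All centers, radii, and sample sizes may be adaptive and random. For large budgets, and up to factors that depend only on the condition number, the minimax optimality gap with the best library is
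$$\frac{\sigma p}{\sqrt{m+n\ell/p}},\qquad \ell=\min\{p,\ \ln(eN/p)\}.$$
Thus a method confined to a library of polynomial size needs at least of order $p/\ln p$ times as many runs as an unrestricted method. Random column signs in a resolution III design remove the loss. The lower bound applies to black-box STRONG with regression gradients from balanced designs and BFGS Hessians. A smaller polynomial loss persists at every finite order of smoothness.

*Key words*: response surface methodology; design of experiments; simulation optimization; minimax lower bound; black-box method

## 1. Introduction

Many decisions are made by optimizing a simulation model whose output is noisy and whose derivatives are unavailable. When the model has many inputs, the main concern is how fast the required number of runs grows with the dimension $p$.

Response surface methodology (RSM), which goes back to Box and Wilson (1951), addresses this concern with designed experiments. A coded design is placed around the current solution, a low-order polynomial is fitted, and its slope determines the next move. Chang, Hong, and Wan (2013), hereafter CHW, automated the process with a trust region and called the result STRONG. Its black-box version uses resolution III fractions and central composite designs. CHW establish consistency of the fitted slope for quadratic surfaces and argue informally that other surfaces behave similarly. They credit designed experiments with an advantage that grows with $p$, and they leave the choice of better designs for future work.

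Other methods also rely on a short list of directions. Examples are the scheme of Kiefer and Wolfowitz (1952), the deterministic perturbations of Bhatnagar et al. (2003), and the spherical designs of Farzin et al. (2026). For smooth, strongly convex surfaces, the coordinate search of Jamieson et al. (2012) reaches an optimality gap of order $p^{3/2}/\sqrt n$ in $n$ runs, up to logarithms. When the runs are unrestricted, the optimal order is $p/\sqrt n$ (Shamir 2013, Akhavan et al. 2020). One may hope that a good design would attain this order. After all, a two-level design varies every factor in every run, and a method can place it anywhere and at any scale.

We show that no fixed collection of subexponentially many design points attains it, provided that the responses are used only through contrasts among runs with a common center. For a library of $N$ directions, a design run is worth at most of order $\ln(eN/p)/p$ unrestricted runs (Theorem 1). This exchange rate is attained for every $N$, up to the point where it reaches one (Theorem 2). We also apply the bound to the version of STRONG that CHW suggest for large problems. With designs of polynomial size, and with its tests taking an $O(1/p)$ share of the runs, its worst-case gap after a large number $T$ of runs is at least of order $p^{3/2}/\sqrt{T\ln p}$ (Corollary 1).

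The basic idea is to hide a well in a known quadratic surface. The well has depth of order $p$, but its height varies by only $O(\ln(eN/p))$ along *every* line parallel to a design direction. For the coordinate axes this is easy, because a sum of $p$ bounded one-dimensional wells will do. A general library may have far more than $p$ directions and no product structure. We build the well from the penalized criterion of best-subset regression, with the design directions as regressors, and smooth it by the method of Lasry and Lions (1986).

Our result differs from the closest earlier work in three ways. First, the bounds of Shamir (2013) and Akhavan et al. (2020) hold for all methods and so cannot distinguish among designs. For methods confined to a polynomial library, ours is larger by a factor of at least order $\sqrt{p/\ln p}$. Acharya et al. (2021) bound the cost of observing one gradient coordinate at a time, whereas we treat function values and arbitrary directions.

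Second, Lam et al. (2021) and Berahas et al. (2022) compare designs for estimating a gradient at one given point. A surface that defeats a design at one point need not defeat an optimizer that moves and rescales the design. Our surfaces defeat all placements at once.

Third, lower bounds for deterministic algorithms, such as those of Peng et al. (2026), do not cover methods with random centers. Our bound allows everything except the library to be random.

Section 2 defines the problem, and §3 constructs the surfaces. Section 4 gives the lower bound and applies it to STRONG. Section 5 gives the matching upper bound, §6 treats smoother surfaces, and §7 concludes. All proofs are in the appendix.

## 2. Problem Definition

We wish to minimize $g(x)=\mathrm E[G(x)]$ over $x\in\mathbb R^p$. A run at $x$ produces $G(x)=g(x)+\sigma\xi$, where $\sigma>0$ and the errors $\xi$ of different runs are independent standard normal variables. We write $H(x)$ for the Hessian of $g$ and $\|\cdot\|$ for the Euclidean norm or the induced matrix norm. Fix $L>0$, $R>0$, and $\kappa>1$.

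**Assumption 1.** *The surface $g$ is twice continuously differentiable, $(L/\kappa)I\preceq H(x)\preceq LI$ for all $x$, and the minimizer $x^*$ satisfies $\|x^*\|\le R$.*

Assumption 1 describes a favorable case for RSM, since the contours are nearly spherical when $\kappa$ is close to one. CHW assume instead that $g$ is bounded below with bounded gradient and Hessian. Theorem 1 covers their class as well.

A *library* is a list $v_1,\dots,v_N$ of nonzero vectors, such as the noncentral points of all the coded designs that a method might use. By repeating vectors if necessary, we take $N\ge p$. The library is not random: if designs are drawn at random, it must contain every direction that can occur. Let
$$\ell=\min\{p,\ \ln(eN/p)\}.$$
Then $\ell=O(1)$ for a minimal resolution III fraction and $\ell=O(\ln p)$ for a central composite design of polynomial size.

A method makes two kinds of runs.

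* In a *design run*, it chooses a center $c\in\mathbb R^p$, a number $t\in\mathbb R$, and a library vector $v_i$, and it observes $G(c+tv_i)-g(c)$.
* In a *free run*, it chooses any $x\in\mathbb R^p$ and observes $G(x)$.

A design run is CHW's centralized response with exact centering. Every *contrast* among runs with a common center, that is, every linear combination whose coefficients sum to zero, can be computed from design runs. Contrasts include all slopes and curvatures from a regression with an intercept, even when data are pooled over several radii. Some restriction of this kind is needed for the library to matter, because a design point can be moved to any location.

Each choice, and the final solution $\hat x$, may be any measurable function of the earlier observations and an independent random seed. The method may know $L,\kappa,R$, and $\sigma$. It has *weighted budget* $w$ if its numbers $n$ of design runs and $m$ of free runs satisfy
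$$m+n\ell/p\le w \tag{1}$$
on every sample path. We measure its performance by the expected optimality gap $\mathrm E[g(\hat x)]-\inf g$.

## 3. The Hard Response Surfaces

### 3.1. A Well That Is Shallow Along Every Design Direction

For $S\subseteq\{1,\dots,N\}$, let $P_S$ be the orthogonal projection onto the span of $\{v_i:i\in S\}$, with $P_\emptyset=0$. Let $\lambda=100\ln(eN/p)$, and let $W$ be a standard normal vector in $\mathbb R^p$. The construction has three steps.

*Step* 1. Form the truncated best-subset criterion
$$Q(x)=\min\Big\{100p,\ \min_S\big(\|x-P_Sx\|^2+\lambda|S|\big)\Big\}.$$

*Step* 2. Remove its corners by setting $h_0(x)=\max_{z}\{Q(x/2+z)-2\|z\|^2\}$.

*Step* 3. Let $h(x)=\mathrm E[h_0(x+W)]$.

A move of any length along $v_i$ can be absorbed by adding $i$ to $S$, at a price of $\lambda$. The first lemma shows that this property survives smoothing and passes to the gradient. We write $\partial_a^s$ for the $s$th derivative in the direction $a$.

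**Lemma 1.** *The function $h$ is infinitely differentiable. For all $x\in\mathbb R^p$, $t\in\mathbb R$, and $i\le N$:*

(a) *$0\le h(x)\le100p$ and $-I\preceq\nabla^2h(x)\preceq I$;*

(b) *$\|\nabla h(x)\|^2\le100p$;*

(c) *$\|\nabla h(x+tv_i)-\nabla h(x)\|^2\le400\ell$;*

(d) *$|\partial_a^sh(x)|\le\sqrt{(s-2)!}$ for every unit vector $a$ and integer $s\ge2$.*

A constant function would also have these properties. The next lemma shows that, at a typical normal vector, $h$ has almost the same gradient as $\|x\|^2/2$. The reason is that such a vector cannot be approximated well by a few library vectors.

**Lemma 2.** *If $U$ is a standard normal vector in $\mathbb R^p$ and $|\tau|\le1$, then*
$$\mathrm E\|\nabla h(\tau U)-\tau U\|^2\le p/2500.$$

### 3.2. The Family of Surfaces

Given a weighted budget $w>0$, let $\beta=\sigma/(20\sqrt w)$. Choose a length scale $r>0$ such that $A:=\beta/r^2\le L/3$. For $u\in\mathbb R^p$, define
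$$g_u(x)=\frac{L-A}{2}\,\|x\|^2+\beta\,h\Big(\frac xr-u\Big). \tag{2}$$
At the minimizer $x_u^*$ we have $(L-A)x_u^*=-Ar\nabla h(x_u^*/r-u)$. Parts (a) and (b) of Lemma 1 therefore give, for every $u$,
$$(L-2A)I\preceq\nabla^2g_u\preceq LI,\qquad \|x_u^*\|\le 15Ar\sqrt p/L. \tag{3}$$

## 4. Lower-Bound Analysis

By Lemma 1, a free run carries information of order at most $p\beta^2/\sigma^2$ about $u$. A design run carries at most order $\ell\beta^2/\sigma^2$, wherever it is placed. The next lemma turns these bounds into a bound on the estimation error.

**Lemma 3.** *Let $U$ be standard normal, and apply a method with weighted budget $w$ to $g_U$. Every estimator $\hat U$ based on its observations and seed satisfies $\mathrm E\|\hat U-U\|^2\ge p/2$.*

By Lemma 2, the minimizer of $g_U$ is close to $ArU/L$. A good solution would therefore give a good estimate of $U$.

**Lemma 4.** *For every method with weighted budget $w$, there is a $u$ such that the method applied to $g_u$ satisfies*
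$$\mathrm E\|\nabla g_u(\hat x)\|^2\ge\frac{\beta^2p}{25r^2}.$$

These lemmas yield the main result. Let $\theta=\min\{1/3,\ (1-1/\kappa)/2\}$.

**Theorem 1.** *Suppose that $w\ge16p^2\sigma^2/(L^2R^4)$. For every library and every method with weighted budget $w$, there is a surface $g$ satisfying Assumption 1 such that*
$$\mathrm E\|\nabla g(\hat x)\|^2\ge\frac{\theta L\sigma p}{500\sqrt w},\qquad \mathrm E[g(\hat x)]-\inf g\ge\frac{\theta\sigma p}{1000\sqrt w}. \tag{4}$$
*Both inequalities also hold for some twice continuously differentiable surface that is bounded below, has a bounded gradient, and satisfies $\|H(x)\|\le L$ for all $x$.*

With free runs alone, Theorem 1 recovers the order of Shamir's bound. With $n$ design runs alone, it gives a gap of order $\sigma p^{3/2}/\sqrt{\ell n}$. In particular, the exponent $3/2$ in the bound of Jamieson et al. (2012) cannot be lowered by making their comparisons along any polynomial number of fixed directions.

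We now apply the theorem to STRONG. Call an outer-loop or inner-loop step a *pass*. A pass runs a design, fits a model, and tests a trial point, with sample sizes that are known at its start. Consider the following conditions.

(S1) The coded designs come from a fixed list with at most $N$ points in total. Their main-effect columns sum to zero, and they are placed by translation and scalar multiplication.

(S2) The gradient is fitted by CHW's Equation (10), with or without pooling over the inner loop. The Hessian is obtained by their BFGS update, starting from a fixed matrix.

(S3) In each pass, the new runs at the center and the trial point number at most $K/p$ times the new runs in the design.

**Corollary 1.** *Suppose that black-box STRONG satisfies (S1)–(S3). Let $\hat x$ be its center after the last pass completed within $T$ runs, where $(K+\ell)T\ge16p^3\sigma^2/(L^2R^4)$. Then each of the two classes in Theorem 1 contains a surface for which*
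$$\mathrm E[g(\hat x)]-\inf g\ge\frac{\theta\sigma p^{3/2}}{1000\sqrt{(K+\ell)T}}.$$

The corollary holds for all significance levels, acceptance thresholds, and radius rules. Condition (S2) is the option that CHW suggest when $p$ is large.

Condition (S3) holds for CHW's experimental shrinkage factor $\gamma_1=0.9$ when their sample-size rule (4) is taken with equality. The growth factors in their rules (4) and (6) then both equal 3. Suppose that trial points start with $n_0$ replications, and each of at least $p$ design points starts with $n_d$. The $i$th inner pass adds at most $2\cdot3^in_0$ test runs and at least $\frac23\cdot3^ipn_d$ design runs. The same bounds hold with $i=0$ for an outer pass, so we may take $K=3n_0/n_d$.

For other shrinkage factors, the test runs may eventually dominate. Theorem 1 still applies under (S1) and (S2), with those runs counted at full weight.

## 5. Randomly Signed Designs

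In this section we show that the weight $\ell/p$ in (1) has the right order. The ingredients are known. Randomized fractions go back at least to Ehrenfeld and Zacks (1961). Random orthogonal directions are used by Choromanski et al. (2018), Feng and Wang (2022), and Loginov et al. (2026). Our variance argument follows an idea of Shamir (2017). We combine these with a grouping of the factors that controls the size of the library.

Fix $k\le p$ and divide the factors into $\lceil p/k\rceil$ groups of size at most $k$. Let $\nu$ be the smallest power of two exceeding $k$, so that $\nu\le2k$. At a center $x$, treat each group as follows, holding the other factors fixed.

*Step* 1. Assign its factors to distinct nonconstant columns of the Sylvester–Hadamard matrix of order $\nu$.

*Step* 2. Multiply each column by an independent fair random sign.

*Step* 3. Run the design at levels $\pm\delta$ about $x$ with $b$ replications, and fit the main effects by least squares.

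Together, the fitted effects form an estimate $\hat\nabla g(x)$. It consists of contrasts and uses at most $4bp$ runs. All possible design points lie on at most $p2^{k-1}$ lines through $x$.

**Lemma 5.** *If $g$ is twice continuously differentiable and $\|H\|\le M$ on the closed ball of radius $\delta\sqrt k$ about $x$, then*
$$\mathrm E\|\hat\nabla g(x)-\nabla g(x)\|^2\le4M^2\delta^2p+\frac{p\sigma^2}{bk\delta^2}.$$

Steepest descent with this estimate and increasing replication attains the lower bound.

**Theorem 2.** *For every $N\ge p$ there is a library of $N$ vectors with the following property. Whenever $w:=m+n\ell/p\ge16p$, some method with at most $n$ design runs and $m$ free runs satisfies*
$$\mathrm E[g(\hat x)]-\inf g\le\frac{32\kappa^{3/2}\sigma p}{\sqrt w}+\frac{LR^2}{2}\exp\Big(-\frac{w}{32\kappa p}\Big)$$
*for every $g$ satisfying Assumption 1. The method uses only contrasts among runs with a common center.*

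The exponential term is negligible for large $w$. Hence, for fixed $\kappa$ and sufficiently small $\varepsilon$, the number of runs needed to guarantee an expected gap of $\varepsilon$ has the orders shown in Table 1.

**Table 1. Minimax Number of Runs, Using the Best Library of Each Size**

| Runs allowed | Order of the number of runs |
|---|---|
| Design runs, $N=O(p)$ | $\sigma^2p^3/\varepsilon^2$ |
| Design runs, $N\approx p^a$ with fixed $a>1$ | $\sigma^2p^3/(\varepsilon^2\ln p)$ |
| Design runs, $N\approx\exp(p^a)$ with fixed $0<a\le1$ | $\sigma^2p^{3-a}/\varepsilon^2$ |
| Free runs | $\sigma^2p^2/\varepsilon^2$ |

The number of directions that a method *might* use determines its efficiency. With $k=p$, each experiment is an ordinary orthogonal fraction with at most $2p$ points. Only the choice of the fraction is random, and that suffices for the last row of the table.

## 6. Smoother Response Surfaces

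Second-order designs are usually motivated by a bound on third derivatives. We therefore ask whether additional smoothness removes the loss.

**Assumption 2.** *For an integer $s\ge3$ and a constant $L_s>0$, the surface $g$ is $s$ times continuously differentiable, and $|\partial_a^sg(x)|\le L_s$ for all $x$ and all unit vectors $a$.*

The upper bound below uses extrapolation over several radii, as in Fabian (1967). The exponent $1-1/s$ of the budget is classical (Polyak and Tsybakov 1990). Our concern is the dependence on the dimension and the library.

**Theorem 3.** *Let $\Gamma=L_s^{2/s}/L$. There are positive constants $c_s$ and $C_s$, depending only on $s$, such that the following statements hold once $w$ and $T$ exceed thresholds that depend on the problem parameters.*

(a) *For every library and every method with weighted budget $w$, some $g$ satisfying Assumptions 1 and 2 has expected gap at least $c_s\Gamma p\,(\sigma^2/w)^{1-1/s}$.*

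(b) *For every $k\le p$, some method using at most $T$ runs on the designs of §5 has expected gap at most $C_s\kappa^2\Gamma p^{2-1/s}k^{-1/s}(\sigma^2/T)^{1-1/s}$ for all such $g$.*

For $T$ design runs, part (a) gives the dimension factor $p^{2-1/s}/\ell^{1-1/s}$. Part (b) with $k=1$ shows that this is sharp up to logarithms for polynomial libraries. With $k=p$, the factor drops to $p^{2-2/s}$. A polynomial library therefore loses a factor $p^{1/s}$ in the gap, up to logarithms.

## 7. Conclusions

We have determined the minimax value of a run on a fixed library of designs, for smooth, strongly convex surfaces and methods that use such runs through contrasts. Moving, shrinking, replicating, and pooling the designs cannot raise that value above order $\ell/p$ of a free run. This limits what can be gained from better fixed designs in STRONG, and it suggests drawing new column signs whenever a two-level design is run.

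The results have four limitations. First, they are worst-case results, and the hard surface depends on the library and the budget. Our constants are far too loose to certify a difference at the dimensions that CHW tested. Their experiments favored orthogonal over randomly sampled designs, which is consistent with our findings because randomly signed fractions remain orthogonal.

Second, Corollary 1 does not cover CHW's full quadratic fit (11) as printed, because the same center average enters both that fit and the tests. The proof does apply if the fit includes an intercept or is centered with separate runs.

Third, the upper bounds are for a simple descent method that knows the problem parameters. We do not claim that STRONG with random signs attains them.

Fourth, for $s\ge3$ the exact power of $\ell$ remains open.

## Appendix. Proofs

We use two standard facts about smooth functions.

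**Fact 1.** Let $\nabla f$ be $M$-Lipschitz on $\mathbb R^p$. Taylor's inequality at the points $x\pm\nabla f(x)/M$ gives
$$\|\nabla f(x)\|^2\le2M\big(f(x)-\inf f\big),\qquad \|\nabla f(x)\|^2\le M(\sup f-\inf f).$$

**Fact 2** (Moreau 1965). If $\Psi:\mathbb R^p\to\mathbb R$ is convex, then $\psi(x)=\min_y\{\Psi(y)+\|x-y\|^2\}$ is convex and has a 2-Lipschitz gradient.

### Proof of Lemma 1

Clearly $0\le Q\le100p$. For each $S$, the distance from $x+tv_i$ to the span indexed by $S\cup\{i\}$ is at most $\|x-P_Sx\|$. Thus $Q(x+tv_i)\le Q(x)+\lambda$. Exchanging the two points gives
$$|Q(x+tv_i)-Q(x)|\le\min\{\lambda,100p\}=100\ell.$$
Maximizing over $z$ and averaging over $W$ preserve both bounds. Hence
$$0\le h\le100p,\qquad |h(x+tv_i)-h(x)|\le100\ell. \tag{5}$$
As a Gaussian convolution of a bounded function, $h$ is infinitely differentiable.

Define
$$\Psi(x)=\|x\|^2-Q(x)=\max\Big\{\|x\|^2-100p,\ \max_S\big(\|P_Sx\|^2-\lambda|S|\big)\Big\}. \tag{6}$$
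This function is convex, and the choice $S=\emptyset$ shows that it is nonnegative. Let $\psi$ be its envelope from Fact 2, so that $0\le\psi\le\Psi$. The identity
$$\tfrac12\|x\|^2-\|y\|^2-\|x-y\|^2=-2\|y-x/2\|^2$$
shows that $h_0(x)=\frac12\|x\|^2-\psi(x)$. Consequently,
$$h(x)=\tfrac12\|x\|^2+\tfrac p2-\mathrm E[\psi(x+W)]. \tag{7}$$
By Fact 2, the Hessian of the last expectation lies between $0$ and $2I$. This proves (a).

Part (b) follows from (5) and the second inequality of Fact 1 with $M=1$.

For (c), apply the same inequality to $f(x)=h(x+tv_i)-h(x)$. Its gradient is 2-Lipschitz, and $\sup f-\inf f\le200\ell$ by (5).

For (d), the weak derivative $\partial_a^2h_0=1-\partial_a^2\psi$ is bounded by one in absolute value. Moving the other $s-2$ derivatives onto the normal density gives
$$\partial_a^sh(x)=\mathrm E\big[\partial_a^2h_0(x+W)\,\mathrm{He}_{s-2}(a^TW)\big].$$
Here $\mathrm{He}_j$ is the $j$th Hermite polynomial, whose second moment under the standard normal law is $j!$. The Cauchy–Schwarz inequality completes the proof. ∎

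### Proof of Lemma 2

By (7), $x-\nabla h(x)=\mathrm E[\nabla\psi(x+W)]$. By Fact 1, $\|\nabla\psi\|^2\le4\psi\le4\Psi$. With $W$ independent of $U$, the vector $\tau U+W$ has the law of $\sqrt{1+\tau^2}\,U$. By (6), $\Psi(cx)$ is nondecreasing in $c\ge0$. Jensen's inequality therefore gives
$$\mathrm E\|\nabla h(\tau U)-\tau U\|^2\le4\,\mathrm E[\Psi(\sqrt2\,U)]. \tag{8}$$
Also by (6),
$$\Psi(\sqrt2\,U)\le(2\|U\|^2-100p)_++\max_S\big(2\|P_SU\|^2-\lambda|S|\big).$$

We bound both terms by exponential moments, as is usual in model selection (Birgé and Massart 2001). For an orthogonal projection $P$ of rank $j$, we have $\mathrm E\exp(\|PU\|^2/4)=2^{j/2}$. Since $y_+\le8e^{y/8}$, the first term has mean at most
$$8\big(\sqrt2\,e^{-12.5}\big)^p\le8\sqrt2\,e^{-12.5}.$$
By Jensen's inequality, the second term has mean at most
$$8\ln\sum_S\big(\sqrt2\,e^{-\lambda/8}\big)^{|S|}=8N\ln\big(1+\sqrt2\,e^{-\lambda/8}\big)\le8\sqrt2\,N\Big(\frac p{eN}\Big)^{12.5}\le8\sqrt2\,e^{-12.5}p,$$
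where the last step uses $N\ge p$. Because $16\sqrt2\,e^{-12.5}<10^{-4}$, the right side of (8) is at most $p/2500$. ∎

### Proof of Lemma 3

We use the van Trees argument (see Gill and Levit 1995). It suffices to prove the bound for each value of the seed. The method makes at most $J=\lfloor wp/\ell\rfloor$ runs. Append uncharged observations of pure noise so that there are exactly $J$ observations.

Given the earlier observations, let $\mu_j(u)$ be the mean of the $j$th observation under $g_u$. The quadratic term in (2) does not depend on $u$. For a free run at $x$,
$$\nabla\mu_j(u)=-\beta\nabla h(x/r-u).$$
For a design run,
$$\nabla\mu_j(u)=-\beta\big[\nabla h(c/r-u+(t/r)v_i)-\nabla h(c/r-u)\big].$$
For an appended observation, the gradient is zero. Lemma 1 and (1) imply that, on every path,
$$\sum_j\|\nabla\mu_j(u)\|^2\le\beta^2(100pm+400\ell n)\le400\beta^2pw=p\sigma^2. \tag{9}$$

The joint density of $U$ and the observations is
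$$q(u,y)\propto\exp\Big(-\frac{\|u\|^2}2-\sum_j\frac{(y_j-\mu_j(u))^2}{2\sigma^2}\Big).$$
Its score with respect to $u$ is $Z=-U+\sigma^{-1}\sum_j\xi_j\nabla\mu_j(U)$. Each $\xi_j$ is independent of $U$ and of the earlier observations, so the terms of $Z$ are orthogonal in $L^2$. By (9), $\mathrm E\|Z\|^2\le2p$.

We may assume that $\mathrm E\|\hat U-U\|^2<\infty$, so that $(\hat U-U)^TZ$ is integrable. For fixed $y$, the functions $\mu_j$ and their gradients are bounded in $u$. Integration by parts in $u$ thus has no boundary term, and
$$\mathrm E[(\hat U-U)^TZ]=\iint(\hat U(y)-u)^T\nabla_uq(u,y)\,du\,dy=p.$$
The Cauchy–Schwarz inequality gives $p^2\le2p\,\mathrm E\|\hat U-U\|^2$. ∎

### Proof of Lemma 4

Let $x^\circ=ArU/L$ and $\zeta=x^\circ/r-U=-(1-A/L)U$. Then $(L-A)x^\circ=-Ar\zeta$, so
$$\nabla g_U(x^\circ)=Ar\,(\nabla h(\zeta)-\zeta).$$
Set $\hat U=L\hat x/(Ar)$. By (3), the Hessian of $g_U$ is at least $(L/3)I$. Hence
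$$\|\nabla g_U(\hat x)-\nabla g_U(x^\circ)\|\ge\frac L3\|\hat x-x^\circ\|=\frac{Ar}3\|\hat U-U\|.$$
The triangle inequality in $L^2$, with Lemmas 2 and 3, yields
$$\big(\mathrm E\|\nabla g_U(\hat x)\|^2\big)^{1/2}\ge Ar\sqrt p\,\Big(\frac1{3\sqrt2}-\frac1{50}\Big)>\frac{Ar\sqrt p}5.$$
Since $Ar=\beta/r$, some value $u$ of $U$ satisfies the claim. ∎

### Proof of Theorem 1

Choose $r$ so that $A=\theta L$. Then $L-2A\ge L/\kappa$ and
$$(Ar)^2=\frac{\beta^2}{r^2}=A\beta=\frac{\theta L\sigma}{20\sqrt w}.$$
The condition on $w$ and the bound $\theta\le1/3$ give
$$\Big(\frac{15Ar\sqrt p}L\Big)^2=\frac{225\,\theta p\sigma}{20L\sqrt w}\le R^2. \tag{10}$$
By (3), every $g_u$ satisfies Assumption 1. Lemma 4 gives the first inequality in (4), and Fact 1 gives the second.

For the last assertion, let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,2R]$, and equal to zero on $[4R,\infty)$. Let $\phi$ be the radial function with $\phi(0)=0$ whose radial derivative at $x$ is $\int_0^{\|x\|}\chi$. On the ball $\mathcal B=\{\|x\|\le2R\}$ we have $\phi(x)=\|x\|^2/2$. Outside $\mathcal B$ we have $2R\le\|\nabla\phi\|\le4R$. Everywhere, $0\preceq\nabla^2\phi\preceq I$. Therefore
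$$\tilde g_u(x)=(L-A)\phi(x)+\beta h(x/r-u)$$
is nonnegative, has a bounded gradient, has Hessian norm at most $L$, and agrees with $g_u$ on $\mathcal B$. For $x\notin\mathcal B$, Lemma 1(b) and (10) give
$$\|\nabla\tilde g_u(x)\|\ge\tfrac43LR-10Ar\sqrt p\ge10Ar\sqrt p\ge\|\nabla g_u(0)\|.$$

The difference $\tilde g_u-g_u$ does not depend on $u$, so runs on $\tilde g_u$ can be computed from runs on $g_u$. Given a method, apply it to these computed runs, and replace its output $\hat x$ by zero whenever $\hat x\notin\mathcal B$. The new output $\hat x'$ satisfies $\|\nabla g_u(\hat x')\|\le\|\nabla\tilde g_u(\hat x)\|$. Lemma 4 for the new method, followed by Fact 1, proves (4) for some $\tilde g_u$. ∎

### Proof of Corollary 1

Let $X$ be the main-effect matrix of the runs used in one fit. These runs share a center $x_k$, and $X^T\mathbf 1=0$ by (S1). The estimate $(X^TX)^{-1}X^TY$ is therefore unchanged if the responses are centered at $g(x_k)$ instead of at a sample mean. Thus it can be computed from design runs.

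The BFGS matrices and trial points are functions of these estimates and of earlier decisions. Count the runs used in the tests as free runs, and stop before any pass that would exceed $T$ runs. By (S3), $m\le Kn/p$, and also $n\le T$. Theorem 1 therefore applies with $w=(K+\ell)T/p$. ∎

### Proof of Lemma 5

Consider a group of $k'\le k$ factors. Its signed $\nu\times k'$ design matrix $X$ satisfies $X^TX=\nu I$ and $X^T\mathbf 1=0$. Each displacement $z_j$, which is $\delta$ times the $j$th row of $X$, is uniform on $\{\pm\delta\}^{k'}$. On the coordinates of the group, let
$$f(z)=g(x+z)-g(x)-\nabla g(x)^Tz,$$
and let $\bar f$ be the mean of $f$ under this uniform law. The estimation error in the group is
$$\frac1{\nu\delta}X^T\big(f(z_j)-\bar f\big)_{j\le\nu}+\frac\sigma{\nu\delta}X^T\bar\xi,$$
where $\bar\xi$ contains the averaged errors. Given the signs, the second term has mean zero and mean square $k'\sigma^2/(b\nu\delta^2)$. Since $\|X\|^2=\nu$, the first term has mean square at most $\mathrm{Var}[f(z)]/\delta^2$.

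The inequality of Efron and Stein (1981) on the cube states that
$$\mathrm{Var}[f(z)]\le\tfrac14\sum_i\mathrm E\big[f(z^{i,+})-f(z^{i,-})\big]^2,$$
where $z^{i,\pm}$ is $z$ with its $i$th coordinate set to $\pm\delta$. The difference in brackets equals $2\delta d_i(z)$, where $d_i(z)$ is the average of $\partial_if$ along that edge of the cube.

The Hessian bound gives $|d_i(z)-\partial_if(z)|\le M\delta$ and $\|\nabla f(z)\|\le M\delta\sqrt{k'}$. Hence $\|d(z)\|\le2M\delta\sqrt{k'}$, and $\mathrm{Var}[f(z)]/\delta^2\le4M^2\delta^2k'$. Summing over the groups and using $\nu>k$ completes the proof. ∎

### Proof of Theorem 2

First fix a group size $k$ and a number of runs $T\ge8p$. Let
$$\rho=1-1/\kappa,\qquad J=\lfloor T/(8p)\rfloor\ge T/(16p),\qquad b_j=\lceil(J/\kappa)\rho^{J-j}\rceil\quad(1\le j\le J).$$
Starting from $x_0=0$, set $x_j=x_{j-1}-\hat\nabla g(x_{j-1})/L$. At step $j$, use fresh signs, $b_j$ replications, and $\delta^2=\sigma/(2L\sqrt{b_jk})$. Since $\sum_jb_j\le2J$, at most $8pJ\le T$ runs are made. By Lemma 5, the mean squared error of the $j$th estimate is at most $V_j=4L\sigma p/\sqrt{b_jk}$.

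Taylor's inequality gives
$$g(x_j)\le g(x_{j-1})-\frac{\|\nabla g(x_{j-1})\|^2}{2L}+\frac{\|\hat\nabla g(x_{j-1})-\nabla g(x_{j-1})\|^2}{2L}.$$
Strong convexity gives $\|\nabla g\|^2\ge2(L/\kappa)(g-\inf g)$. Combining the two and iterating,
$$\mathrm E[g(x_J)]-\inf g\le\rho^J\frac{LR^2}2+\frac1{2L}\sum_{j=1}^J\rho^{J-j}V_j. \tag{11}$$
Because $\sum_{i\ge0}\rho^{i/2}\le2\kappa$, the right side is at most
$$\frac{LR^2}2\exp\Big(-\frac T{16\kappa p}\Big)+\frac{16\kappa^{3/2}\sigma p^{3/2}}{\sqrt{kT}}. \tag{12}$$

Now let $k_N=\min\{p,\ 1+\lfloor\log_2(N/p)\rfloor\}$. The designs with group size $k_N$ need at most $p2^{k_N-1}\le N$ directions, and we take these as the library. We have $\ell\le2k_N$. This is clear if $k_N=p$, and otherwise $\ln(eN/p)<1+k_N\ln2\le2k_N$.

If $m\ge w/2$, use the free runs with $T=m$ and $k=p$. Otherwise $n\ell/p\ge w/2$, and we use the design runs with $T=n$ and $k=k_N$. In both cases $T\ge w/2\ge8p$ and $kT\ge pw/4$. Substitution in (12) proves the theorem. ∎

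### Proof of Theorem 3

(a) In (2), choose $r^s=\beta\sqrt{(s-2)!}/L_s$. By Lemma 1(d), every $g_u$ satisfies Assumption 2. As $w\to\infty$, both $A\propto\beta^{1-2/s}$ and $Ar\propto\beta^{1-1/s}$ tend to zero. For large $w$ we therefore have $A\le\theta L$ and $15Ar\sqrt p/L\le R$, so (3) gives Assumption 1. By Lemma 4 and Fact 1, the expected gap for some $u$ is at least
$$\frac{\beta^2p}{50Lr^2}=\frac{\Gamma p\,\beta^{2-2/s}}{50\,((s-2)!)^{1/s}}.$$
Substituting $\beta^2=\sigma^2/(400w)$ gives the claim.

(b) Below, $C$ denotes constants that depend only on $s$. Let $\omega_1,\dots,\omega_{s-1}$ solve the Vandermonde system
$$\sum_{i=1}^{s-1}\omega_i\,i^j=\mathbf 1\{j=1\},\qquad j=1,\dots,s-1.$$
At a center $x$, define $F(z)=\sum_i\omega_ig(x+iz)$. Then $\nabla F(0)=\nabla g(x)$, and the derivatives of $F$ of orders $2,\dots,s-1$ vanish at zero. By polarization, the $s$th derivative of $F$ has multilinear norm at most $CL_s$. Taylor's theorem gives $\|\nabla^2F(z)\|\le CL_s\|z\|^{s-2}$.

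One observation of $F$ takes $s-1$ runs on a line through $x$ and has variance $C\sigma^2$. Apply the estimator of §5 to $F$ at zero. It still consists of contrasts, and by Lemma 5 its mean squared error is at most
$$Cp\Big(L_s^2k^{s-2}\delta^{2s-2}+\frac{\sigma^2}{bk\delta^2}\Big).$$
With $b=b_j$ and $\delta^{2s}=\sigma^2/(b_jk^{s-1}L_s^2)$, this bound becomes
$$V_j=CpL_s^{2/s}k^{-1/s}(\sigma^2/b_j)^{1-1/s}.$$
Use the iteration from the proof of Theorem 2 with $J=\lfloor T/(8(s-1)p)\rfloor$, so that at most $T$ runs are made. Since $\sum_{i\ge0}\rho^{i/s}\le s\kappa$, the second term of (11) is at most
$$C\kappa^2\Gamma p^{2-1/s}k^{-1/s}(\sigma^2/T)^{1-1/s}.$$
The first term decays exponentially in $T$ and is smaller than this bound for large $T$. ∎
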